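# Sparser Rewards Reduce the Worst-Case Discrepancy Only by Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of a policy in a learned model differs from its true value by an amount called the *discrepancy*. Wang bounded the discrepancy of symmetric expanding chains using the Euclidean norm of the reward, which is $\sqrt k$ when $k$ states are rewarded, and asked for a stronger bound. We determine the worst-case discrepancy for **every reward vector**, up to an absolute constant when the expansion parameter is at least $1/2$. Under Wang's assumptions, the factor $\sqrt k$ becomes $\log^2 k$. We also solve the problem without symmetry, where a logarithm of the model error appears, and with no structural assumption on the learned model. For the Euclidean inequality itself, we find the exact constant under symmetry and an asymptotically exact constant without it. One consequence is that concentrating a fixed total reward on fewer states never improves the worst case.

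## 1 Introduction

**Planning in a Learned Model** A model-based offline agent estimates the dynamics from data and scores policies in the estimate. The standard guarantee for this procedure is the simulation lemma [KS02, KRNJ20]. It allows one wrong transition to spoil all later rewards, so it says little when the discount factor is close to one.

**Expansion and Sparsity** Wang [Wan20] observed that an expanding chain forgets its mistakes. For two symmetric expanders he proved a bound that stays finite as the discount factor tends to one and improves as the reward becomes sparser. This leaves open how the discrepancy really depends on the reward, and what happens without symmetry, which few MDPs have.

We answer both questions by splitting the reward into its level sets. A level set of size $k$ can influence the value for about $\log k$ relaxation times. We then construct chains that attain this for all level sets at once.

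Our contributions are:

- A formula for the worst-case discrepancy of every reward vector, with matching lower bounds, under three nested assumptions on the dynamics (Theorem 5.1). For symmetric chains we also capture the initial distribution (Theorem 5.2).
- Sharp constants for the main theorem of [Wan20], with and without symmetry (Theorems 4.1 and 4.2).
- Limits on what reward sparsification can achieve (Corollary 6.1).

## 2 Preliminaries

Fix a policy $\pi$, and call the $n\ge2$ state-action pairs simply *states*. Let $P$ and $Q$ be the true and learned row-stochastic transition matrices. These are the transposes of $W$ and $W'$ in [Wan20]. Write $R_K=(I-\gamma K)^{-1}$. For a reward vector $r$ and an initial distribution $x$, the true and learned values differ by
$$\eta[\pi]-\hat\eta[\pi]=x^\top(R_P-R_Q)r .$$
Any pair $P,Q$ arises from MDPs with one action, so we describe our examples as Markov chains.

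The parameters are the model error $\alpha\in(0,1]$, the discount factor $\gamma\in(0,1)$ and the expansion parameter $\omega\in(0,1)$. We set
$$\beta=1-\gamma,\qquad \lambda=1-\omega,\qquad \delta=1-\gamma\omega .$$
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and logarithms are natural.

Given a positive distribution $\mu$, let $\|f\|_2^2=\sum_s\mu(s)f(s)^2/\mu_{\min}$. This is the Euclidean norm when $\mu$ is uniform. Matrix norms are operator norms. If $K$ preserves $\mu$, let $\omega(K)$ be its $2$-norm on functions of $\mu$-mean zero.

We always assume that corresponding rows of $P$ and $Q$ are within total variation distance $\alpha$, that is, $\|P-Q\|_\infty\le2\alpha$. We call the pair

- **free** if $P$ preserves $\mu$ and $\omega(P)\le\omega$;
- **balanced** if, in addition, $Q$ preserves $\mu$ and $\omega(Q)\le\omega$;
- **reversible** if it is balanced and both matrices are self-adjoint for $\mu$.

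The setting of [Wan20] is that of reversible pairs with uniform $\mu$.

We use three standard facts. First,
$$R_K-R_L=\gamma R_K(K-L)R_L=\gamma R_L(K-L)R_K, \tag{1}$$
and this matrix annihilates constants. Second, by coupling, corresponding rows of $P^t$ and $Q^t$ are within total variation distance $\min\{1,\alpha t\}$. Third, a reversible pair has $\|P-Q\|_2\le2\alpha$, since the norm of a self-adjoint matrix is its spectral radius.

## 3 Prior Work

We start from the following result, in which $v^\perp$ is $v$ minus its average.

**Theorem 3.1** ([Wan20, Theorem 5.2])**.** *For a reversible pair with uniform $\mu$,*
$$\|(R_P-R_Q)^\top x\|_2\le\frac{2\sqrt{\alpha\|x^\perp\|_2}}{(1-\gamma\sqrt\omega)^{3/2}} .$$

Multiplying by $\|r^\perp\|_2$ bounds the discrepancy. Three other lines of work apply to this problem.

- Lobel and Parr [LP24] proved the optimal bound without expansion. For rewards in $[0,1]$ it is $1/\beta-1/(\beta+\gamma\alpha)$.
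- Perturbation bounds based on mixing times [Mit05], or on the span of the value function (see [Ort24]), allow an arbitrary learned model. They control the error per step, so they retain a factor $1/\beta$.
- Negrea and Rosenthal [NR21] study reversible chains under perturbations that are small in $2$-norm. That hypothesis and (1) give $\|R_P-R_Q\|_2\le2\gamma\alpha/\delta^2$ for reversible pairs.

The table compares orders of magnitude for the indicator reward of $k\le n/2$ states and the worst initial state. It takes $\mu$ uniform, $\gamma,\omega\ge1/2$, $\alpha\ge\lambda/n$ and $\alpha,\beta\le\lambda/\log(en)$. Our theorems cover the other ranges of $\alpha$ and $\gamma$ as well.

| Result | Pairs | Discrepancy |
|---|---|---|
| [LP24] | all | $\alpha/(\beta(\beta+\alpha))$ |
| Mixing-time bound | free | $\alpha\log(en)/(\lambda\beta)$ |
| [Wan20] | reversible | $\sqrt{\alpha k}/\lambda^{3/2}$ |
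| Operator-norm bound | reversible | $\alpha\sqrt k/\lambda^2$ |
| **Theorem 5.1, tight** | reversible | $\alpha\log^2(ek)/\lambda^2$ |
| **Theorem 5.1, tight** | balanced | $\alpha\log(ek)\log(ek\lambda/\alpha)/\lambda^2$ |
| **Theorem 5.1, tight** | free | $\alpha\log(ek)/(\lambda\beta)$ |

Some of our ingredients are borrowed. The upper bound for free pairs is the usual span argument, and our contribution there is its tightness for every reward. Bounding a difference of means by a variance and then summing variances, as in Lemma 4.3, is a familiar technique in reinforcement learning [AMK13, WZLS25]. Restarts serve as worst-case perturbations in [VS19].

## 4 A sharp form of the spectral bound

We first optimize Theorem 3.1 in its own norm. In this section $\mu$ is arbitrary. The reversible case needs only the fact that inversion reverses the order of positive definite matrices.

**Theorem 4.1.** *Let $\bar\alpha=\min\{\alpha,\omega\}$. Every reversible pair satisfies*
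$$\|R_P-R_Q\|_2\le\frac1\delta-\frac1{\delta+2\gamma\bar\alpha}.$$
*For all $\alpha,\gamma,\omega$, some pair of symmetric matrices attains equality.*

*Proof.* Restrict to mean-zero functions, where $\|P-Q\|_2\le2\bar\alpha$. Put $A=I-\gamma P\succeq\delta I$. Then $0\prec I-\gamma Q\preceq A+2\gamma\bar\alpha I$, so
$$R_P-R_Q\preceq A^{-1}-(A+2\gamma\bar\alpha I)^{-1}\preceq\Big(\frac1\delta-\frac1{\delta+2\gamma\bar\alpha}\Big)I .$$
Exchanging $P$ and $Q$ gives the bound. For equality, take two states and flip probabilities $\lambda/2$ and $\lambda/2+\bar\alpha$. The nontrivial eigenvalues are $\omega$ and $\omega-2\bar\alpha$. □

So the factor $\sqrt\alpha$ in Theorem 3.1 is too large for symmetric chains. It becomes the correct order once symmetry is dropped. Define
$$\nu=\min\{\gamma,\omega\},\qquad \kappa=\max_{0\le\theta\le\omega}\frac{\sqrt{1-\theta^2}}{1-\gamma\theta}=\frac{\sqrt{1-\nu^2}}{1-\gamma\nu}.$$
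The last equality holds because the derivative in $\theta$ has the sign of $\gamma-\theta$.

**Theorem 4.2.** *Every balanced pair satisfies*
$$\|R_P-R_Q\|_2\le\frac{2\gamma\kappa\sqrt\alpha}{\delta}.$$
*If $\alpha<\omega^2\delta/4$, the supremum of the left side over balanced pairs of all sizes with uniform $\mu$ is at least $(1+2\sqrt{\alpha/\delta})^{-2}$ times the right side. Hence the coefficient of $\sqrt\alpha$ is optimal for every $\gamma$ and $\omega$.*

*Proof.* Let $M=(P+Q)/2$ and $D=(P-Q)/2$, so that $\omega(M)\le\omega$. Applying (1) to $R_P-R_M$ and to $R_M-R_Q$ gives
$$R_P-R_Q=\gamma(R_P+R_Q)DR_M. \tag{2}$$
The range of $D$ consists of mean-zero functions, on which $R_P+R_Q$ has norm at most $2/\delta$. The upper bound therefore reduces to a lemma.

**Lemma 4.3.** *If $f$ has mean zero, then $\|DR_Mf\|_2\le\kappa\sqrt\alpha\,\|f\|_2$.*

*Proof.* Assume $f\ne0$ and let $v=R_Mf$. Each row of $D$ has sum zero and absolute sum at most $\alpha$, and $|D|\le M$ entrywise. By Cauchy–Schwarz,
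$$(Dv)(s)^2=\Big(\sum_{s'}D(s,s')\big(v(s')-(Mv)(s)\big)\Big)^2\le\alpha\big(M(v^2)(s)-(Mv)(s)^2\big).$$
Since $M$ preserves $\mu$, summing gives $\|Dv\|_2^2\le\alpha(1-\theta^2)\|v\|_2^2$, where $\theta=\|Mv\|_2/\|v\|_2\le\omega$. Also $\|f\|_2=\|v-\gamma Mv\|_2\ge(1-\gamma\theta)\|v\|_2$. The definition of $\kappa$ finishes the proof. □

For the lower bound, put
$$\xi=2\sqrt{\alpha\delta},\qquad a=\omega-\xi,\qquad b=\min\{\gamma,a\},\qquad \epsilon=\sqrt{\alpha(1-b^2)} .$$
Then $\alpha<\xi<\omega\delta$ and $1-b\le\delta+\xi<2\delta$. It follows that $a>0$, $a+\alpha<1$ and $a+\epsilon<\omega$. These inequalities are strict, so by continuity we may fix $a$ and decrease $\alpha$ and $b$ slightly to make them rational.

For $1\le j\le L$ and each sign, create a *target* $(j,\pm)$ of weight $w_j=b^{-2j}$ and a *source* $(j,\pm)'$ of weight $(1-b^2)w_j/\alpha$. The transitions are as follows.

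- In both chains, a target $(j,\pm)$ with $j<L$ moves to $(j+1,\pm)$.
- A source $(j,\pm)'$ stays put with probability $a$. With probability $\alpha$ it moves to $(j,\pm)$ under $P$, and to $(j,\mp)$ under $Q$.
- All remaining probability goes to a *hub* of large integer weight $Z$.

So far a target at level $j$ receives weight at most $b^2w_j+(1-b^2)w_j=w_j$, and a source receives $a$ times its own weight. The deficits are the same in both chains. Let the hub move to each other state with probability equal to that state's deficit divided by $Z$, and otherwise stay put. The weights $w$ are now stationary for both chains, and rows differ by at most $\alpha$ in total variation.

In orthonormal coordinates, the entries of $P$ are $\sqrt{w(s)/w(s')}\,P(s,s')$. Let $S$ be the $L\times L$ shift matrix and
$$B_\pm=\begin{pmatrix}aI&\pm\epsilon I\\0&bS\end{pmatrix}.$$
Away from the hub, each chain is a direct sum of two copies of $B_+$. As $Z\to\infty$, the hub's diagonal entry tends to $1$ and the rest of its row and column tends to $0$. The normalized constant function tends to the hub's coordinate vector. Hence $\omega(P)$ and $\omega(Q)$ tend to $\|B_+\|_2\le a+\epsilon<\omega$, and the pair is balanced for large $Z$.

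On functions that are odd under the exchange of $+$ and $-$, the chains act as $B_+$ and $B_-$. Therefore
$$\|R_P-R_Q\|_2\ge\frac{2\gamma\epsilon}{1-\gamma a}\|(I-\gamma bS)^{-1}\|_2\ \xrightarrow[L\to\infty]{}\ \frac{2\gamma\sqrt{\alpha(1-b^2)}}{(1-\gamma a)(1-\gamma b)},$$
where the limit follows by testing on the all-ones vector. Now $\nu-\xi\le b\le\nu$ and $1-\gamma\nu\ge\delta$. So the limit is at least $(1+\xi/\delta)^{-2}\cdot2\gamma\kappa\sqrt\alpha/\delta$.

To make $\mu$ uniform, split each state into a number of copies proportional to its weight, and let each transition land on a uniformly random copy. The new matrices act as before on functions that are constant across copies, and they annihilate the orthogonal complement. All the relevant norms and distances are unchanged. □

With $y=\sqrt\nu$, we have $(1-\gamma y^2)^2-(1-y^4)(1-\gamma y)=\beta^2y^4+\gamma y(1-y^2)(1-y)^2\ge0$. Thus
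$$\kappa^2\le\frac1{1-\gamma\sqrt\omega}\le\frac2\lambda. \tag{3}$$

**Corollary 4.2.1.** *Theorem 3.1 holds for all balanced pairs with uniform $\mu$, even after its right side is multiplied by $\gamma\sqrt{\|x^\perp\|_2}<1$.*

*Proof.* Apply the transpose of $R_P-R_Q$ to $x^\perp$, and use Theorem 4.2, (3) and $\delta\ge1-\gamma\sqrt\omega$. □

## 5 Analysis with Level-Set Decomposition

### 5.1 Motivation

From now on $\mu$ is uniform. A sharp operator norm can still give a poor bound for a particular reward. The centered indicator of $k$ states has Euclidean norm about $\sqrt k$, but its expectation at any time is at most $1$ in absolute value. The factor $\sqrt k$ only delays the exponential decay. This suggests the horizon
$$H(z)=\min\Big\{\frac1\beta,\ \frac{\log(ez)}\lambda\Big\},\qquad 1\le z\le\infty .$$

For a vector $v$ with sorted entries $v_{(1)}\ge\dots\ge v_{(n)}$, let $d_k(v)=v_{(k)}-v_{(k+1)}$. Up to an additive constant, $v$ is the sum over $k$ of $d_k(v)$ times the indicator of its top $k$ states. Put $\hat k=\min\{k,n-k\}$ and
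$$F_N(z)=\gamma\,H(\max\{z,N\})\,\min\{1,\alpha H(z)\}.$$
Given a class of pairs on $n$ states, let $\mathcal D(r)$ be the supremum of $|\eta[\pi]-\hat\eta[\pi]|$ over the class and over initial distributions. Equivalently, $\mathcal D(r)=\sup\|(R_P-R_Q)r\|_\infty$.

**Theorem 5.1.** *Take $N=1$ for reversible pairs, $N=\min\{n,\lambda/\alpha\}$ for balanced pairs, and $N=\infty$ for free pairs. There is an absolute constant $c>0$ such that, in each class, for all $n,\alpha,\gamma,\omega$ and every $r\in\mathbb R^n$,*
$$c\,\omega^2\sum_{k=1}^{n-1}d_k(r)F_N(\hat k)\ \le\ \mathcal D(r)\ \le\ 16\sum_{k=1}^{n-1}d_k(r)F_N(\hat k).$$

In the setting of [Wan20] we can also account for the initial distribution.

**Theorem 5.2.** *Let*
$$\Phi(r,x)=\sum_{k,m=1}^{n-1}d_k(r)\,d_m(x)\,\min\{\hat k,\hat m\}\,F_1\big(\max\{\hat k/\hat m,\ \hat m/\hat k\}\big).$$
*Every reversible pair has $|\eta[\pi]-\hat\eta[\pi]|\le16\,\Phi(r,x)$. After a suitable permutation of the entries of $x$, some reversible pair has $|\eta[\pi]-\hat\eta[\pi]|\ge c\,\omega^2\Phi(r,x)$.*

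For $\omega\ge1/2$, no bound that depends on $r$ and $x$ only through their sorted entries can improve on Theorem 5.2 by more than a constant. This includes every bound in terms of their $\ell_p$ norms or support sizes.

### 5.2 Upper bounds

*Proof of the upper bounds in Theorems 5.1 and 5.2.* The horizon enters through the following estimate.

**Lemma 5.3.** *Let $z\ge1$ and $y_t=\min\{1,z\omega^t\}$.*

1. *We have $\sum_{t\ge0}\gamma^ty_t\le2H(z)$ and $\sum_{t\ge0}(t+1)\gamma^ty_t\le4H(z)^2$.*
2. *Let $K$ be doubly stochastic with $\omega(K)\le\omega$. If $f$ has mean zero, $\|f\|_\infty\le b$ and $\|f\|_2\le zb$, then $\|R_Kf\|_\infty\le2bH(z)$.*

*Proof.* The first sum is at most $1/\beta$. Since $\omega\le e^{-\lambda}$, it is also at most $\lceil(\log z)/\lambda\rceil+1/\lambda\le2\log(ez)/\lambda$. The function $\log y_t$ is concave and vanishes at $0$, so $y_{s+t}\le y_sy_t$. Hence the second sum, which equals $\sum_{s,t}\gamma^{s+t}y_{s+t}$, is at most the square of the first. Part 2 follows from $\|K^tf\|_\infty\le by_t$. □

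By linearity, it suffices to treat $r=\mathbf 1_A$. Passing to the complement if necessary, we may assume $|A|=k\le n/2$. Let $g=\mathbf 1_A-k/n$. For $K$ as in the lemma,
$$\|R_Kg\|_\infty\le2H(k). \tag{4}$$

**Reversible pairs.** Here $R_P-R_Q$ annihilates constants on both sides, so we can also decompose $x$ and consider $\mathbf 1_B$ with $|B|=m\le n/2$. Let $E_t=|\mathbf 1_B^\top(P^t-Q^t)\mathbf 1_A|$. Coupling and symmetry give $E_t\le\min\{k,m\}\min\{1,\alpha t\}$. Expansion and telescoping give
$$\|P^t-Q^t\|_2\le\min\{2\omega^t,\ 2\alpha t\omega^{t-1}\}.$$
Put $\rho=\max\{k/m,m/k\}$. Combining these estimates, for $t\ge1$,
$$E_t\le\min\{k,m\}\,\min\{1,\alpha t\}\,\min\{1,2\sqrt\rho\,\omega^{t-1}\}.$$
Lemma 5.3 and $H(2\sqrt\rho)\le2H(\rho)$ now yield
$$\sum_{t\ge1}\gamma^tE_t\le\gamma\min\{k,m\}\min\{4H(\rho),16\alpha H(\rho)^2\}\le16\min\{k,m\}F_1(\rho).$$
This proves the upper bound of Theorem 5.2. The case $m=1$ gives that of Theorem 5.1.

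**Free pairs.** By (1) and (4),
$$\|(R_P-R_Q)g\|_\infty=\gamma\|R_Q(P-Q)R_Pg\|_\infty\le4\gamma\alpha H(k)/\beta .$$
The discrepancy of an indicator is also at most $\gamma/\beta$. It is therefore at most $4F_\infty(k)$.

**Balanced pairs.** If $\lambda\le\beta$, then $H$ is constant and the free bound suffices. Otherwise $H(k)\ge1/\lambda$. In the notation of (2), let $h=DR_Mg$ and $b=2\alpha H(k)$. Then $h$ has mean zero, and $\|h\|_\infty\le b$ by (4). Lemma 4.3 and (3) give
$$\|h\|_2\le\sqrt{2\alpha k/\lambda}\le b\sqrt{k\lambda/\alpha}.$$
Since also $\|h\|_2\le b\sqrt n$, we get $\|h\|_2\le b\sqrt{kN}\le b\max\{k,N\}$. Applying Lemma 5.3 in (2),
$$\|(R_P-R_Q)g\|_\infty\le8\gamma\alpha H(k)H(\max\{k,N\}).$$
The identity $R_P-R_Q=\gamma(PR_P-QR_Q)$ and (4) also bound this quantity by $4\gamma H(k)$. The smaller of the two bounds is at most $8F_N(k)$. □

**Remark.** The upper bounds of Theorem 5.1 extend to any $\mu$. Replace $n$ by $1/\mu_{\min}$ in the definition of $N$, and replace $\hat k$ by $\min\{\mu(A),1-\mu(A)\}/\mu_{\min}$ for each level set $A$. The proof needs only $\|f\|_\infty\le\|f\|_2\le\mu_{\min}^{-1/2}\|f\|_\infty$ and $\|g\|_2^2\le\mu(A)/\mu_{\min}$.

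### 5.3 Lower bounds

We need an expander that leaves each of the nested sets $\{1,\dots,k\}$ slowly. We also need the contributions of different level sets to have the same sign. A monotone chain on a path has both properties.

*Proof of the lower bounds in Theorems 5.1 and 5.2.* We work with rate matrices, which have nonnegative off-diagonal entries and zero row sums. Let $\ell=\lambda/\omega$, and let $G_0$ have rate $4\ell j(j+1)$ in each direction between $j$ and $j+1$. Call a rate matrix *good* if its columns sum to zero and its off-diagonal entries are at least those of $G_0$.

**Lemma 5.4.** *For a rate matrix $G$, the matrix $P_G=(I-G)^{-1}$ is stochastic, and*
$$R_{P_G}=I+\gamma(\beta I-G)^{-1},\qquad \|P_G-P_{G'}\|_\infty\le\|G-G'\|_\infty .$$
*If $G$ is good, then $P_G$ is doubly stochastic and $\omega(P_G)\le\omega$.*

*Proof.* The first claims follow from the identities $P_G=\int_0^\infty e^{-t}e^{tG}dt$, $\ I-\gamma P_G=P_G(\beta I-G)$ and $P_G-P_{G'}=P_G(G-G')P_{G'}$.

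For the last claim we use the dual Hardy inequality $\sum_j(\sum_{i\ge j}a_i)^2\le4\sum_jj^2a_j^2$ [HLP52, Theorem 331]. If $G$ is good and $f$ has mean zero, then
$$-f^\top Gf=\tfrac12\sum_{i\ne j}G_{ij}(f_i-f_j)^2\ge4\ell\sum_{j<n}j^2(f_j-f_{j+1})^2\ge\ell\sum_j(f_j-f_n)^2\ge\ell\|f\|_2^2 .$$
Hence $\|(I-G)f\|_2\ge(1+\ell)\|f\|_2=\|f\|_2/\omega$. □

For $0\le q\le\ell$, obtain $G_q$ from $G_0$ by adding two kinds of jumps. Every state resets to state $1$ at rate $q/n$, and every $j<n$ moves to $j+1$ at rate $q(n-j)/n$. The added rates into and out of $j>1$ both total $q(n-j+1)/n$, and at state $1$ both total $q(n-1)/n$. So $G_q$ is good.

Let $X_t$ be the chain with rates $G_q$, started uniformly on $\{1,\dots,m\}$. Define
$$p_t(m,k)=\Pr[X_t\le k]-k/n,\qquad \tau(z)=\omega H(z)/162 .$$

**Lemma 5.5.** *We always have $p_t(m,k)\ge0$. If $m\le k\le n/2$ and $t\le\tau(k/m)$, then $p_t(m,k)\ge1/10$.*

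*Proof.* Couple $X$ with a stationary copy $Y$ so that $X_0\le Y_0$. Let them reset at the same times, and otherwise move independently until they meet and together afterwards. Jumps between neighbors cannot reverse their order. So $X_t\le Y_t$, which proves the first claim.

For $\phi(j)=j^2$, direct computation gives $G_0\phi(j)=24\ell j^2$ when $j<n$, and $G_0\phi(n)\le0$. The added jumps contribute at most $q(2j+1)\le3\ell j^2$. Thus
$$\mathbb E X_t^2\le e^{27\ell t}\,\mathbb EX_0^2\le e^{27\ell t}(m+1)^2/3 .$$
Our assumptions give $27\ell t\le\frac16\log(ek/m)$ and $(m+1)^2/(k+1)^2\le m/k$. By Markov's inequality,
$$\Pr[X_t\ge k+1]\le\frac13\Big(\frac{ek}m\Big)^{1/6}\frac mk\le\frac{e^{1/6}}3<\frac25 .$$
Since $k/n\le1/2$, the second claim follows. □

Write $\mathbf 1_k$ for the indicator of $\{1,\dots,k\}$, $\mathbf 1$ for the all-ones vector, $u=\mathbf 1/n$ and $J=\mathbf 1u^\top$. The matrix $\tilde G_q=G_q+\alpha(J-I)$ is good. Because $G_qJ=JG_q=0$,
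$$e^{t\tilde G_q}=e^{-\alpha t}e^{tG_q}+(1-e^{-\alpha t})J. \tag{5}$$

**Reversible pairs.** Take $P=P_{G_0}$ and $Q=P_{\tilde G_0}$. This is a reversible pair by Lemma 5.4, and (5) gives
$$\mathbf 1_m^\top(R_P-R_Q)\mathbf 1_k=\gamma m\int_0^\infty e^{-\beta t}(1-e^{-\alpha t})\,p_t(m,k)\,dt\ \ge0 .$$
Suppose $m\le k\le n/2$, and restrict the integral to $[\tau/2,\tau]$, where $\tau=\tau(k/m)\le1/\beta$. By Lemma 5.5, the expression is $\gtrsim\gamma m\tau\min\{1,\alpha\tau\}\gtrsim\omega^2mF_1(k/m)$. Symmetry covers $k\le m\le n/2$.

Negating a vector exchanges $d_k$ with $d_{n-k}$, and does not change $|x^\top(R_P-R_Q)r|$. We can therefore choose the signs of $r$ and $x$ so that the terms with $k,m\le n/2$ make up at least a quarter of $\Phi(r,x)$. Label the states so that $r$ is nonincreasing, and permute $x$ to be nonincreasing too. Every pair of level sets then contributes a nonnegative amount, and summing proves Theorem 5.2. Taking $x$ to be a point mass proves the reversible case of Theorem 5.1.

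**A rank-one perturbation.** For the other two classes, choose the sign of $r$ so that the terms with $k\le n/2$ make up at least half of $\sum_kd_k(r)F_N(\hat k)$. Label the states so that $r$ is nonincreasing. For a vector $\sigma$ with $\|\sigma\|_\infty\le1$, put
$$G=\tilde G_q,\qquad G'=G+\alpha\,\sigma(e_1-u)^\top ,$$
where $e_1$ is the point mass at state $1$. Then $\|G-G'\|_\infty\le2\alpha$. We will choose $q$ and $\sigma$ so that $G'$ is a rate matrix, and take $P=P_G$ and $Q=P_{G'}$.

Let $U=(\beta I-G)^{-1}$, $U'=(\beta I-G')^{-1}$ and $\Lambda(f)=(e_1-u)^\top Uf$. From $U'-U=U'(G'-G)U$ and Lemma 5.4,
$$(R_Q-R_P)f=\gamma(U'-U)f=\gamma\alpha\,\Lambda(f)\,U'\sigma. \tag{6}$$
The functional $\Lambda$ vanishes on constants. By (5),
$$\Lambda(\mathbf 1_k)=\int_0^\infty e^{-(\alpha+\beta)t}p_t(1,k)\,dt\ \in\Big[0,\frac1{\alpha+\beta}\Big]. \tag{7}$$
For $k\le n/2$, Lemma 5.5 gives $\Lambda(\mathbf 1_k)\gtrsim\omega\min\{1/\alpha,H(k)\}$. Consequently
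$$\alpha\Lambda(r)\gtrsim\omega\,\Sigma,\qquad\text{where }\ \Sigma=\sum_{k\le n/2}d_k(r)\min\{1,\alpha H(k)\}. \tag{8}$$

**Free pairs.** Take $q=0$ and $\sigma=\mathbf 1$. Then $G'=G_0+\alpha(\mathbf 1e_1^\top-I)$ is a rate matrix, and $U'\sigma=\mathbf 1/\beta$. By (6) and (8), $\mathcal D(r)\gtrsim\omega\gamma\Sigma/\beta$, which proves this case.

**Balanced pairs.** If $N<2$, then $F_N\le2F_1$ and the reversible example suffices. Otherwise take
$$m=\lfloor N/2\rfloor,\qquad q=\alpha m\le\ell,\qquad \sigma=\mathbf 1_m-(m/n)\mathbf 1 .$$
The columns of $G'$ sum to zero because $\sigma$ has mean zero. For $i\ne j$, the $(i,j)$ entry of $G'-G_0$ is at least
$$\frac\alpha n+\frac{\alpha m}n[j=1]+\alpha\sigma_i\Big([j=1]-\frac1n\Big)=\frac\alpha n(1-\sigma_i)+\alpha\,[i\le m]\,[j=1]\ge0,$$
where brackets denote indicators. So $G'$ is good and the pair is balanced.

Since $U\sigma$ has mean zero, $(U\sigma)_1=\Lambda(\sigma)=\Lambda(\mathbf 1_m)$. Taking $f=\sigma$ in (6) gives
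$$\big(1-\alpha\Lambda(\mathbf 1_m)\big)(U'\sigma)_1=\Lambda(\mathbf 1_m).$$
By (7), the first factor lies in $(0,1]$. Moreover $N/4\le m\le n/2$ and $H(m)\le m/\lambda\le1/\alpha$. Therefore
$$(U'\sigma)_1\ge\Lambda(\mathbf 1_m)\gtrsim\omega H(m)\gtrsim\omega H(N).$$
Now (6) and (8) give $\mathcal D(r)\gtrsim\omega^2\gamma H(N)\Sigma$. The reversible example is also balanced, so $\mathcal D(r)\gtrsim\omega^2\sum_{k\le n/2}d_k(r)F_1(k)$ as well. Averaging these two bounds and using $H(\max\{k,N\})\le H(k)+H(N)$ completes the proof. □

## 6 Reward Shaping: The Limits of Sparsification

Wang [Wan20] proposed making rewards sparser in order to lower the discrepancy. With lower bounds in hand, we can measure the benefit in the worst case.

**Corollary 6.1.** *The following hold in each of the three classes.*

1. *If $\omega\ge1/2$ and $j\le k\le n/2$, then $\mathcal D(\mathbf 1_j)\gtrsim\big(\frac{\log(ej)}{\log(ek)}\big)^2\,\mathcal D(\mathbf 1_k)$.*
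2. *If $K$ is doubly stochastic, then $\mathcal D(Kr)\le\mathcal D(r)$.*

*Proof.* Replacing $k$ by $j$ multiplies each of the two horizons in $F_N(k)$ by at least $\log(ej)/\log(ek)$, so Theorem 5.1 gives part 1. For part 2, $\mathcal D$ is a permutation-invariant seminorm, and by Birkhoff's theorem $K$ is an average of permutation matrices. □

**Deleting rewards** Keeping only one of $k$ unit rewards improves the worst case by a factor of $O(\log^2(ek))$. The Euclidean bound had suggested a factor of $\sqrt k$.

**Concentrating rewards** Paying at milestones keeps the total reward fixed and places it on fewer states. When the original reward is a doubly stochastic average of the new one, part 2 shows that this cannot help. By part 1, merging $k$ unit rewards into one makes the worst case *larger* by a factor of $\Omega(k/\log^2(ek))$.

## 7 Conclusion

We have found sharp constants for the spectral discrepancy bound and determined the worst-case discrepancy of every reward vector. Expansion replaces the discount horizon by a logarithm of the size of each level set, divided by the spectral gap. Giving up symmetry costs at most a further logarithm of $\lambda/\alpha$. Giving up the assumptions on the learned model brings back a full factor of $1/(1-\gamma)$, even when only one state is rewarded.

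## 8 Future Work and Questions

1. The two sides of Theorem 5.1 differ by a factor of order $\omega^{-2}$. What is the right formula as $\omega\to0$?
2. Can the permutation in Theorem 5.2 be removed, and what is the analogous statement for balanced pairs?
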